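# The Minimax Cost of Learning to Warm-start Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory scores a learned warm start for the Lagrangian dual of a mixed-integer linear program by its squared distance to the optimal multipliers. This gives the fast rate $\Theta(s/N)$ for $s$ coupling constraints and $N$ training instances. We ask what the rate becomes when the start is scored by the run it produces: the dual gap, or the iteration count, of $T$ steps of projected subgradient ascent. First, for integer coupling constraints of magnitude $B$, we determine the minimax rate of either normalized loss up to absolute constants. It is $\min\{1,\sqrt{\mathfrak d/N}\}$, where $\mathfrak d=s\min\{T\log(sB),\,s\log B\}$. Second, it follows that for short runs the optimal excess dual gap is of order $s^{3/2}\sqrt{\log(sB)/N}$ in units of $B\pi_{\max}$, where $\pi_{\max}$ bounds the multipliers. This is slower than the rate $s/\sqrt N$ for predicting multipliers directly. Finally, we show that with real coupling coefficients, two steps already make the best warm start unlearnable from any number of instances.

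## 1 Introduction

Lagrangian relaxation bounds a mixed-integer linear program (MILP) by pricing its coupling constraints instead of enforcing them (Fisher, 1981). For an instance $P=(c,A,b,C,d)$ with $s$ coupling constraints $Ax\ge b$, each multiplier vector $\pi\ge0$ gives the lower bound

$$u(\pi,P)=\min_{x\in\mathcal X}\ c^\top x+\pi^\top(b-Ax),\qquad \mathcal X=\{x\in\mathbb R_+^m\times\{0,1\}^p: Cx\ge d\}.$$

Good multipliers are usually found by subgradient ascent, at the cost of one subproblem solve per step. When similar instances recur, one can try to learn the multipliers, or a starting point for the ascent (Demelas et al., 2024).

Le et al. (2026a) gave a statistical analysis of both options. Learning one vector that maximizes the expected bound has minimax rate $\Theta(s/\sqrt N)$. Learning a start $\phi$ that minimizes $\mathbb E\|\phi-\pi^*(P)\|_2^2$, where $\pi^*(P)$ is an optimal multiplier, has rate $\Theta(s/N)$. They interpret the difference as a statistical advantage of warm-starting.

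The squared distance, however, enters only through an upper bound on the number of iterations. A user cares about the bound that the solver returns and the time that it takes. *How many instances are needed to learn a start that is nearly best by these measures?*

**Contributions.** We answer this question for projected subgradient ascent with the standard constant step size. Let

$$\mathfrak d=s\,\min\{T\log(sB),\ s\log B\}.\tag{1}$$

1. For integer coupling constraints and $T\le B^s$, empirical risk minimization (ERM) has normalized excess risk $O(\sqrt{\mathfrak d/N})$. This holds whatever the number of variables or of linear pieces of the dual.
2. No learner does better (Theorems 5.3 and 5.7). Each additional step adds order $s\log(sB)$ to the statistical dimension, until that dimension saturates at order $s^2\log B$.
3. Under the assumptions of Le et al. alone, which allow real coefficients, the minimax excess risk does not tend to zero (Theorem 6.1).

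The table gives the minimax excess in the dual bound, in units of $B\pi_{\max}$. Here $T^*=s\log B/\log(sB)$, and the two middle rows assume $N\ge\mathfrak d$.

| What is learned | Minimax excess |
|---|---|
| Multipliers, used directly (Le et al., 2026a) | $s/\sqrt N$ |
| Start, integer coupling, $2\le T\le T^*$ | $s^{3/2}\sqrt{\log(sB)/N}$ |
| Start, integer coupling, $T^*\le T\le B^s$ | $s^2\sqrt{\log B/(TN)}$ |
| Start, real coupling, $T\ge2$ | $s/\sqrt T$, for every $N$ |

Warm-starting is thus the harder learning problem until $T$ reaches order $s^2\log B$. Each row is measured against its own best parameter, so the table does not say that running the solver weakens the bound.

**Technical challenges and overview.** One dual function can have exponentially many pieces, so counting their boundaries at every step gives dimension $O(s^2T\log B)$. We use integrality twice to improve this. The sum of the subgradients over the sample determines every summand, and the displacements of the iterates lie on a lattice.

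For the lower bound, we show that subgradient ascent on a concave function can simulate an automaton that reads digits of its own starting point. This shatters many instances, but shattering does not suffice: some other start might be good on all of them. We therefore add five instances that penalize every start outside a small ball, including distant starts that activate the projection.

**Outline.** Section 2 reviews earlier work, and Sections 3 and 4 give the tools and the setting. Section 5 treats integer coupling and Section 6 treats real coupling. Appendix A contains the constructions.

## 2 Literature Review

**Learning to warm-start** is commonly analyzed through a distance that bounds the running time (Dinitz et al., 2021; Sakaue and Oki, 2022; Le et al., 2026a). Sambharya et al. (2024) train through the iterations of fixed-point methods, with guarantees for operators such as contractive or averaged ones. A subgradient step is discontinuous and has neither property. Parker et al. (2026) show that overlap with the optimal basis does not determine the work of the simplex method, and they learn starts from measured cost.

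**Data-driven algorithm design** studies such measured costs through the pseudo-dimension (Gupta and Roughgarden, 2017; Balcan et al., 2021). The closest result is due to Sharma (2025), who treats the initialization of unconstrained gradient descent on piecewise polynomial objectives. For $T$ steps in dimension $s$, with $M$ boundaries of bounded degree, his sample bound has dimension term $O(sT\log(Ms))$. Lagrangian duals can have $M=B^{\Theta(s)}$, for which this is $O(s^2T\log B)$. The quantity (1) is smaller by the factor $\max\{T,T^*\}$, and we match it from below. A quadratic dependence also appears in the welfare bounds of Hsu et al. (2016) for static prices.

**Lower-bound constructions** supply several ideas that we use.

- Bit extraction is classical for neural networks (see Bartlett et al., 2019), and Le et al. (2026b) apply it to hyperparameter tuning.
- Convex functions with exponentially many well-separated pieces appear in Feldman (2016).
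- Schliserman et al. (2024) and Livni (2024) store information in gradient iterates to prove overfitting bounds.
- Our probe vectors follow the Fourier form of Lindström's coin-weighing construction (Lindström, 1965; Bshouty, 2009).
- Lemma 5.1 is a version of the fact that a vertex of a Minkowski sum decomposes uniquely (see Gritzmann and Sturmfels, 1993).

## 3 Preliminaries

### 3.1 Uniform Convergence and Pseudo-dimension

The pseudo-dimension $\mathrm{Pdim}(\mathcal L)$ of a class of functions is the largest $N$ for which there are inputs $P_i$ and thresholds $\vartheta_i$ such that $(\mathbf 1[\ell(P_i)>\vartheta_i])_{i\le N}$ takes all $2^N$ values as $\ell$ ranges over $\mathcal L$.

**Theorem 3.1** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *If $\mathcal L$ is $[0,1]$-valued and $\mathrm{Pdim}(\mathcal L)\le V$ with $V\ge1$, then the expected uniform deviation between empirical and true means on $N$ i.i.d. samples is $O(\sqrt{V/N})$.*

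We also use the standard fact that $M$ affine functions on $\mathbb R^s$ have at most $\sum_{j\le s}2^j\binom Mj\le(2M+1)^s$ sign vectors.

### 3.2 Information-theoretic Minimax Lower Bound

Write $d_H$ for Hamming distance.

**Theorem 3.2** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). *Let $Q_\sigma$, $\sigma\in\{0,1\}^V$, be distributions with $\mathrm{KL}(Q_\sigma\|Q_{\sigma'})\le1/4$ whenever $d_H(\sigma,\sigma')=1$. Then every estimator satisfies $\max_\sigma\mathbb E_{Q_\sigma}d_H(\hat\sigma,\sigma)\ge V/4$.*

## 4 Problem Settings

**Setup.** We consider instances whose subproblem minimum is attained. The *residual* of $x\in\mathcal X$ is $b-Ax$. Let $g(\pi,P)$ be the lexicographically first residual of an optimal subproblem solution at $\pi$. From a start $\phi\in\Pi=[0,\pi_{\max}]^s$, the solver computes

$$\pi_0=\phi,\qquad \pi_{t+1}=\mathrm{Proj}_\Pi\big(\pi_t+\eta\,g(\pi_t,P)\big),\qquad \eta=\frac{\pi_{\max}}{2B\sqrt T}.$$

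It keeps the best bound found, so its gap after $t$ steps is

$$\mathrm{gap}_t(\phi,P)=\max_{\pi\in\Pi}u(\pi,P)-\max_{j\le t}u(\pi_j,P).$$

**Structural assumptions.** The box $\Pi$ and the first assumption are those of Le et al. (2026a).

**Assumption 4.1** (Bounded coupling). $\|b\|_\infty\le B$ and $\|Ax\|_\infty\le B$ for all $x\in\mathcal X$.

**Assumption 4.2** (Integer coupling). $B$ is an integer, and $b-Ax\in\mathbb Z^s$ for all $x\in\mathcal X$.

Assumption 4.2 holds for covering, partitioning and assignment constraints on binary variables, such as the linking constraints of vehicle routing. It does not restrict the costs or the subproblem. Under both assumptions,

$$u(\pi,P)=\min_{g\in G(P)}(\gamma_g+g^\top\pi),\qquad G(P)\subseteq\mathbb Z^s\cap[-2B,2B]^s,$$

where $\gamma_g$ is the least cost of a solution with residual $g$.

**Objectives.** Under Assumption 4.1, the usual subgradient analysis gives, for every start,

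$$\mathrm{gap}_T\le\frac{s\pi_{\max}^2}{2\eta T}+2\eta B^2s=\Gamma,\qquad \Gamma:=\frac{2B\pi_{\max}s}{\sqrt T}=4\eta B^2s.$$

We study two losses with values in $[0,1]$:

$$\ell^{\rm gap}(\phi,P)=\frac{\mathrm{gap}_T(\phi,P)}{\Gamma},\qquad \ell^{\rm it}(\phi,P)=\frac{\#\{0\le t\le T:\mathrm{gap}_t(\phi,P)>\varepsilon\}}{T+1}.$$

The numerator of $\ell^{\rm it}$ is the number of steps needed to reach tolerance $\varepsilon$, capped at $T+1$. Throughout, $\ell$ denotes either loss. With $R_{\mathcal D}(\phi)=\mathbb E_{P\sim\mathcal D}\,\ell(\phi,P)$, the minimax excess risk is

$$\mathfrak M(N)=\inf_{\hat\phi}\ \sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^N}\Big[R_{\mathcal D}(\hat\phi(S))-\inf_{\phi\in\Pi}R_{\mathcal D}(\phi)\Big].$$

The learner sees the complete training instances and may be randomized.

## 5 Minimax Rate for Warm-starting under Integer Coupling

Both assumptions are in force in this section.

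### 5.1 Geometric Properties

**Lemma 5.1** (The total slope determines the pieces). *For $i\le N$, take a finite ordered list of affine functions on $\mathbb R^s$ with slopes in $\mathbb Z^s\cap[-2B,2B]^s$. Let $f_i^\phi$ be the first entry of list $i$ that is minimal at $\phi$. Then $(f_i^\phi)_{i\le N}$ takes at most $(4BN+1)^s$ values.*

*Proof.* The slope of $\sum_if_i^\phi$ takes at most $(4BN+1)^s$ values. Suppose it is the same for $\phi$ and $\phi'$. Then $\sum_i(f_i^\phi-f_i^{\phi'})$ is constant. Every summand is nonpositive at $\phi$ and nonnegative at $\phi'$, so every summand vanishes at both points. Hence $f_i^\phi$ and $f_i^{\phi'}$ are both minimal at both points, and the ordering makes them the same entry. ∎

### 5.2 Pseudo-dimension Upper Bound

**Theorem 5.2** (Pseudo-dimension). *For $B\ge2$ and $T\ge1$, the class $\{\ell(\phi,\cdot):\phi\in\Pi\}$ has pseudo-dimension $O(\mathfrak d+s\log T)$.*

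*Proof.* Fix instances $P_1,\dots,P_N$ and targets $z_1,\dots,z_N$. Stop the run on $P_i$ as soon as $u(\pi_t,P_i)\ge z_i$. The *transcript* of $\phi$ records, for each round $t\le T$ and each active run, either "stop" or the residual used. In the latter case it also records which coordinates are then projected to $0$ and which to $\pi_{\max}$.

For $z_i=\max_\Pi u(\cdot,P_i)-\Gamma\vartheta_i$, the transcript determines whether $\ell^{\rm gap}(\phi,P_i)>\vartheta_i$. For $z_i=\max_\Pi u(\cdot,P_i)-\varepsilon$, it determines $\ell^{\rm it}(\phi,P_i)$. So it suffices to count transcripts.

Given the transcript of the earlier rounds, each active run satisfies

$$\pi_t=E\phi+\pi_{\max}\mathbf e+\eta\mathbf n,\tag{2}$$

where $E$ is a diagonal $0/1$ matrix, $\mathbf e\in\{0,1\}^s$, and $\mathbf n\in\mathbb Z^s$ with $\|\mathbf n\|_\infty\le2BT$. All three are determined by that transcript. This follows by induction, because projection replaces a coordinate by $0$ or $\pi_{\max}$.

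*First count.* For run $i$, list the constant $z_i$ first, followed by the functions $\gamma_g+g^\top\pi_t$ in lexicographic order of $g$. By (2), these are affine in $\phi$ with slopes $0$ and $Eg$. The first minimal entry is the solver's decision, so Lemma 5.1 allows at most $(4BN+1)^s$ joint decisions in round $t$.

Given those decisions, the projections in coordinate $k$ depend on the membership of $\phi_k$ in at most $2N$ half-lines. This leaves at most $(2N+1)^s$ possibilities. Shattering therefore requires

$$2^N\le\big((4BN+1)(2N+1)\big)^{s(T+1)},$$

which gives $N=O(sT\log(sTB))$.

*Second count.* Regard $z_i$ as a piece with slope zero. By (2), a comparison of two pieces, in any round, tests the sign of

$$\gamma_g-\gamma_{g'}+(g-g')^\top(E\phi+\pi_{\max}\mathbf e)+\eta j$$

for an integer $|j|\le8B^2sT$. A projection test takes the sign of $E_{kk}\phi_k+\pi_{\max}j'+\eta j$, with integers $|j'|\le1$ and $|j|\le2B(T+1)$.

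For each instance, all these functions of $\phi$ belong to a fixed list of size $M=B^{O(s)}T$. Their signs determine the transcript. Shattering therefore requires $2^N\le(2NM+1)^s$, which gives $N=O(s^2\log B+s\log T)$.

If $T\le s$, then $\log(sTB)\le2\log(sB)$, and the two counts together give the claim. If $T>s$, then $\mathfrak d=s^2\log B$, and the second count suffices. ∎

### 5.3 Lower Bound

**Theorem 5.3** (Minimax lower bound). *There is an absolute constant $c_0>0$ such that, for $s\ge144$, $B\ge6$, $T\ge2$, $0<\varepsilon\le c_0\Gamma$ and $N\ge1$,*

$$\mathfrak M(N)=\Omega\big(\min\{1,\sqrt{\mathfrak d/N}\}\big).$$

**Proof overview.** Step 1 turns automata into MILPs. Step 2 confines the start to a small ball. Step 3 reads $\Omega(\mathfrak d)$ bits from a start in that ball. Step 4 applies Assouad's lemma.

Let $\lambda=\lfloor B/6\rfloor$ and $\beta=\lfloor\sqrt\lambda\rfloor$, and let $n=2^r$ be the largest power of two with $9n\le s$. Then

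$$6\lambda\le B\le12\lambda,\qquad B/48\le\beta^2\le\lambda,\qquad n\ge\max\{16,s/18\}.$$

Our instances have slope zero outside the first $9n$ coordinates, and we ignore the other coordinates. We measure position in steps, setting

$$y=(\pi-\tfrac12\pi_{\max}\mathbf 1)/\eta,\qquad F(y)=u(\pi,P)/\eta.$$

The solver becomes $y\mapsto\mathrm{Proj}(y+g)$ on a box containing $[-B,B]^{9n}$.

Every finite minimum of affine functions with slopes $g_j\in\mathbb Z^s\cap[-B,B]^s$ is the dual function of a MILP satisfying both assumptions. Indeed, use one binary variable $x_j$ per piece, impose $\sum_jx_j=1$ in the subproblem, and take $b=0$. Column $j$ of $A$ is $-g_j$, and the cost of $x_j$ is the intercept. All our functions $F$ have maximum $0$. Adding the constant piece $1$ therefore changes nothing and makes the MILP feasible.

We use a parameter $\rho>0$ that will tend to zero. Constants in $O(\rho)$, and the meaning of "small $\rho$", may depend on $s,B,T$ and $\varepsilon/\Gamma$.

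**Step 1: Simulation of automata.** An *automaton* is a directed graph on a finite set of states $W\subset\mathbb Z^{9n}\cap[-B/2,B/2]^{9n}$ containing $0$, with edge tolls $\tau_e\in[-\rho,\rho]$. Every state has an outgoing edge, and the only edge leaving $0$ is a loop with toll zero. The automaton has *margin* $\mu>\rho$ if

$$\mathrm{mar}(w,w';z):=\tfrac12\|z-w+w'\|_2^2-\tfrac12\|w'\|_2^2\ge\mu$$

for every edge $(w,w')$ and every state $z\ne w$. Write $\bar y$ for $y$ clipped to $[-B,B]^{9n}$, and put $\langle\delta\rangle=\sum_k\min\{|\delta_k|,\lambda/2\}$.

**Lemma 5.4** (Simulation). *Each automaton with margin $\mu$ has an instance $F$ with $\max F=F(0)=0$ and the following property. Let $y_0=w_0+\delta$ with $w_0\in W$, and suppose that $\omega:=36B\langle\delta\rangle+\rho<\mu/2$. Then there is a walk $w_0,w_1,\dots$ such that, for every $t$:*

1. *$w_{t+1}$ minimizes $w'^\top(\bar y_t-w_t)+\tau_{(w_t,w')}$ among the successors $w'$ of $w_t$;*
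2. *$F(y_t)\le-\frac12\|w_t\|_2^2+\omega$.*

*If also $\|\delta\|_\infty\le\lambda/2$, then $y_t=w_t+\delta$ and $F(y_t)\ge-\frac12\|w_t\|_2^2-\omega$, and ties in (1) are broken lexicographically.*

The construction attaches an affine piece of slope $w'-w$ to each edge. The margin ensures that only the pieces of the current state can be active. See Appendix A.1.

**Step 2: Confining the start.** Split the coordinates into two *memory* blocks of size $4n$ and a *data* block of size $n$. Let $w^\circ=(\beta^2\mathbf 1,0,0)$. From now on, write the start $\phi$ as $y_0=w^\circ+\delta$. Call it *near* if $\|\delta\|_2\le6\rho$, and *very near* if $\|\delta\|_2<\rho/(B\sqrt s)$.

**Lemma 5.5** (Guards). *There is an absolute constant $c_1\in(0,1/3]$ with the following property. For $0<\varepsilon\le c_1\Gamma/2$ and small $\rho$, there are five instances and a number $\ell_0$ such that the average loss $\bar\ell(\phi)$ on these instances satisfies:*

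1. *$\bar\ell(\phi)\ge\ell_0+c_1/5$ if $\phi$ is not near;*
2. *$\bar\ell(\phi)\ge\ell_0$ if $\phi$ is near;*
3. *$\bar\ell(\phi)\le\ell_0+O(\rho)$ if $\phi$ is very near.*

Four separable instances use parity to keep a distant start away from the optimum forever. The fifth turns a small deviation into a permanent oscillation. See Appendix A.2. We set $c_0=c_1/2$.

**Step 3: Reading the start.**

**Lemma 5.6** (Readers). *There are $V=\Omega(\mathfrak d)$, $\alpha\ge0$ and $\Delta\in[c_1,1]$ with the following property. For small $\rho$, there are instances $P_i^0,P_i^1$ for $i\le V$, and a map $\hat\sigma:\Pi\to\{0,1\}^V$, such that:*

1. *for every near $\phi$, every $i$ and every $e\in\{0,1\}$,*
$$\ell(\phi,P_i^e)=\alpha+\Delta\,\mathbf 1[e\ne\hat\sigma_i(\phi)]+O(\rho);$$
2. *every $\sigma\in\{0,1\}^V$ equals $\hat\sigma(\phi_\sigma)$ for some very near $\phi_\sigma$.*

The data block of the start encodes $\Omega(s)$ integers. A reader extracts one of them, learning $\Theta(\log(sB))$ bits per step and recording its progress in the memory blocks. It then moves to the optimum or restarts, according to one bit. The memory holds $\Theta(s\log B)$ bits, which explains the saturation in (1). See Appendix A.3.

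**Step 4: Completing the proof.** Put $p_0=c_1/15$ and $\theta=\frac14\min\{1,\sqrt{V/N}\}$. For $\sigma\in\{0,1\}^V$, define $\mathcal D_\sigma$ as follows.

- With probability $1-p_0$, draw a uniformly random guard.
- Otherwise draw $i\le V$ uniformly. Return $P_i^{\sigma_i}$ with probability $(1+\theta)/2$ and $P_i^{1-\sigma_i}$ with probability $(1-\theta)/2$.

We claim that every $\phi\in\Pi$ satisfies

$$R_{\mathcal D_\sigma}(\phi)-R_{\mathcal D_\sigma}(\phi_\sigma)\ge p_0\theta\Delta\,\frac{d_H(\hat\sigma(\phi),\sigma)}V-O(\rho).\tag{3}$$

For near $\phi$, this follows from Lemma 5.5(2, 3) and Lemma 5.6. For any other $\phi$, the readers can compensate for at most $p_0$ of the loss on the guards. The left side is then at least $(1-p_0)c_1/5-p_0-O(\rho)\ge p_0-O(\rho)$, which also implies (3).

Suppose $\sigma$ and $\sigma'$ differ in one coordinate. Revealing the labels of the sampled instances can only increase the divergence, so

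$$\mathrm{KL}(\mathcal D_\sigma^N\|\mathcal D_{\sigma'}^N)\le\frac{Np_0}V\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{4N\theta^2}V\le\frac14.$$

Theorem 3.2 and (3) give $\mathfrak M(N)\ge p_0\theta\Delta/4-O(\rho)$. Letting $\rho\to0$ proves Theorem 5.3. ∎

### 5.4 Minimax Optimality of ERM

**Theorem 5.7** (Minimax rate). *Let $s\ge144$, $B\ge6$, $2\le T\le B^s$ and $0<\varepsilon\le c_0\Gamma$. For both losses and all $N\ge1$,*

$$\mathfrak M(N)=\Theta\left(\min\left\{1,\ \sqrt{\frac{s\,\min\{T\log(sB),\ s\log B\}}{N}}\right\}\right),$$

*with absolute constants. Any start that minimizes the empirical risk to within $1/N$ attains this rate.*

*Proof.* The condition $T\le B^s$ gives $s\log T\le\mathfrak d$. Theorems 3.1 and 5.2 then give the upper bound, and Theorem 5.3 gives the lower bound. ∎

Multiplying by $\Gamma$ yields the two middle rows of the table in Section 1.

**Remark 5.8** (Other step sizes). For $\ell^{\rm it}$, the proofs use the value of $\eta$ only to ensure that the rescaled box contains $[-B,B]^{9n}$. The same rate therefore holds for every constant step $\eta\le\pi_{\max}/(2B)$ and every tolerance $0<\varepsilon\le4c_0\eta B^2s$.

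**Remark 5.9** (Size and precision). As in Le et al. (2026a), the size of the subproblem is unrestricted, and our encoding uses one variable per affine piece. The lower bound also uses precisely specified starts, and this is unavoidable. If both the learner and the benchmark are restricted to a grid with $2^j$ values per coordinate, the finite-class bound gives excess risk $O(\sqrt{sj/N})$.

## 6 Warm-starting under Real Coupling

Direct prediction and squared-distance prediction are both learnable under Assumption 4.1 alone. The actual performance of a warm start is not.

**Theorem 6.1** (No consistent learner). *Impose only Assumption 4.1, with any $B>0$. For $s\ge144$, $T\ge2$ and $0<\varepsilon\le c_0\Gamma$, both losses have $\mathfrak M(N)=\Theta(1)$ for every $N$.*

*Proof.* The upper bound holds because $\ell\in[0,1]$. For the lower bound, choose an integer $B'\ge6$ so large that (1), evaluated at $B'$, exceeds $N$. Apply Theorem 5.3 with bound $B'$ and tolerance $\varepsilon B'/B$.

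Now multiply $(c,A,b)$ in every hard instance by $B/B'$. The new instances satisfy Assumption 4.1 with bound $B$. Residuals, dual values and $\Gamma$ are multiplied by $B/B'$, while $\eta$ is multiplied by $B'/B$. The trajectories and both normalized losses are therefore unchanged. ∎

An arbitrary start already has excess dual gap at most $\Gamma$. By Theorem 6.1, no amount of training data improves this worst-case guarantee by more than a constant factor.

## 7 Conclusion and Future Works

The fast rate for learned warm starts belongs to the squared-distance objective. When a start is scored by the run that it produces, the rate is $\sqrt{\mathfrak d/N}$ for integer coupling, and there is no vanishing rate for real coupling.

We have not optimized the constants, and the lower bound does not cover $T=1$ or $B<6$. For iteration counts, it concerns tolerances below a constant fraction of the solver's guarantee $\Gamma$. Larger tolerances, adaptive step sizes and bundle methods remain open.

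## Appendix A: Proofs for Section 5

Unmarked norms are Euclidean.

### A.1 Proof of the Simulation Lemma

Define

$$F(y)=\min_{e=(w,w')}\Big\{-\tfrac12\|w\|^2+(w'-w)^\top(\bar y-w)+\tau_e\Big\}-B\|y-\bar y\|_1.\tag{4}$$

For an integer $|j|\le B$ and a scalar $v$,

$$j\bar v-B|v-\bar v|=\min\{jv,\ \ jB-B(v-B),\ \ -jB+B(v+B)\}.$$

Hence $F$ is a minimum of affine pieces with integer slopes in $[-B,B]$. A piece consists of an edge and one of three choices in each coordinate. If a piece is minimal at $y$, then its edge minimizes the braces in (4), and its slope is $w'_k-w_k$ in every coordinate with $|y_k|<B$.

If $\bar y=z+\zeta$ for a state $z$, expanding the squares shows that the expression in braces equals

$$-\tfrac12\|z\|^2+\mathrm{mar}(w,w';z)+(w'-w)^\top\zeta+\tau_e.\tag{5}$$

Here $\mathrm{mar}(w,w';w)=0$. The loop at $0$ gives $F\le0$. Taking $z=\zeta=0$ and using $\rho<\mu$ gives $F(0)=0$.

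Let $J=\{k:|\delta_k|>\lambda/2\}$. We construct the walk inductively, maintaining

$$y_{t,k}=w_{t,k}+\delta_k\quad\text{for all }k\notin J.\tag{6}$$

These coordinates lie strictly inside $[-B,B]$. Put $\zeta=\bar y_t-w_t$. For $k\in J$ we have $|\zeta_k|\le3B/2\le36(\lambda/2)$, so $\|\zeta\|_1\le36\langle\delta\rangle$. The last two terms of (5) therefore sum to at most $\omega$ in absolute value.

Since $2\omega<\mu$, every minimizing edge leaves $w_t$. Let $w_{t+1}$ be the endpoint of the edge of a minimal piece whose slope the solver uses. Claims (1) and (2) follow from (4) and (5). Outside $J$, the step is $w_{t+1}-w_t$ and is not projected, so (6) persists.

If $J$ is empty, then $\bar y_t=y_t=w_t+\delta$, and (5) also gives the lower bound on $F(y_t)$. The optimal residuals are then exactly the vectors $w'-w_t$ for the minimizing successors $w'$. This proves the claim about ties. ∎

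### A.2 Proof of the Guard Lemma

**Step 1: Four separable guards.** Let

$$\psi_1(v)=2|v|,\qquad\psi_2(v)=3|v|,$$
$$\psi_3(v)=\max\{2|v|,\,3|v|-\tfrac52\},\qquad\psi_4(v)=\max\{2|v|,\,3|v|-\tfrac{11}2\},$$

and define $F_j(y)=-\lambda^2\sum_k\psi_j\big((y_k-w_k^\circ)/\lambda\big)$. These functions have integer slopes of magnitude at most $3\lambda$.

Each coordinate $v=(y_k-w^\circ_k)/\lambda$ moves by $2$ or $3$ in the direction of zero, or in either direction if $v=0$. Its new value lies between the old value and zero, or in $[-3,3]$. Since $|w_k^\circ|+3\lambda\le B$, the projection is never active.

We claim that for every $v_0$ there is a $j$ for which, however ties are broken,

$$|v_t|\ge\min\{|v_0|,1/2\}\quad\text{for all }t.\tag{7}$$

Note that $\psi_1$ preserves $v$ modulo $2$, and $\psi_2$ preserves it modulo $3$.

- If $|v_0|\le1/2$ or $v_0\in\frac12+\mathbb Z$, take $j=1$.
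- If $1/2<|v_0|<11/2$, then $v_0$ is at distance at least $1/2$ from $2\mathbb Z$ or from $3\mathbb Z$. Otherwise it would be at distance less than $1/2$ from a multiple of $6$. Take $j=1$ or $j=2$ accordingly.
- In the remaining case, assume by symmetry that $v_0>11/2$. Both $\psi_3$ and $\psi_4$ descend in steps of $3$ to the same point $v'\in(5/2,11/2)$. From there, $\psi_4$ uses only steps of size $2$. The guard $\psi_3$ takes one more step of size $3$, and then only steps of size $2$. One of $v'$ and $v'-3$ is at distance at least $1/2$ from $2\mathbb Z$, and the corresponding guard satisfies (7).

Assign each coordinate to a guard that satisfies (7) for it. Since $\psi_j(v)\ge2|v|$, averaging over the four guards shows that some $j\le4$ has

$$-F_j(y_t)\ge\lambda\langle\delta\rangle/2\quad\text{for all }t.\tag{8}$$

In the other direction, $-F_j(y_0)\le3\lambda\|\delta\|_1$ for every $j\le4$.

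**Step 2: The fifth guard.** Divide the coordinates into 36 groups of size $n/4$. On each group, take the rows of a Sylvester–Hadamard matrix, multiplied by $\beta^2$. This gives an orthogonal basis $h_1,\dots,h_{9n}$ of integer vectors with common norm $\varrho=\beta^2\sqrt n/2=\|w^\circ\|/4$.

The automaton has states $0$, $w^\circ$ and $\pm h_i$. Besides the loop at $0$, its edges are:

- $w^\circ\to0$, with toll $0$;
- $w^\circ\to\pm h_i$, with toll $\rho$;
- $h_i\to-h_i$ and $-h_i\to h_i$, with toll $0$.

For every edge $(w,w')$ with $w\ne0$ and every state $z\ne w$, we have $\|w'\|\le\varrho$ and $\|z-w+w'\|\ge2\varrho$. For $w=w^\circ$ or $z=w^\circ$, this follows from the triangle inequality. In the other cases it follows from orthogonality. For the loop, $\mathrm{mar}(0,0;z)=\|z\|^2/2\ge\varrho^2/2$. So the automaton has margin

$$\mu_0=\varrho^2/2=\beta^4n/8=\Omega(B^2s).$$

Let $F_5$ be its instance. Since $\Gamma=4\eta B^2s$, we can fix an absolute constant $c_1\in(0,1/3]$ with $c_1\Gamma\le\eta\mu_0/6912$.

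**Step 3: Starts that are not near.** Take $\rho<\min\{1/12,\mu_0/8\}$. If $\langle\delta\rangle>\mu_0/(288B)$, then by (8) and $B\le12\lambda$, one of the first four guards has gap at least $\eta\mu_0/6912$ at all times.

Otherwise Lemma 5.4 applies to $F_5$ with $\omega\le\mu_0/4$. Put $\zeta=\bar y_0-w^\circ$. If $|h_i^\top\zeta|\le\rho$ for all $i$, then

$$\|\zeta\|^2\le9n\rho^2/\varrho^2\le36\rho^2.$$

In that case $\bar y_0$ is interior to $[-B,B]^{9n}$, so $\delta=\zeta$ and the start is near, a contradiction. Hence $|h_i^\top\zeta|>\rho$ for some $i$. The walk then enters one of the two-cycles and never visits $0$, so the gap is always at least $3\eta\mu_0/4$.

In both cases, some guard has $\ell^{\rm gap}\ge c_1$ and $\ell^{\rm it}=1$. Set $\ell_0=0$ for $\ell^{\rm gap}$, and $\ell_0=1/(5(T+1))$ for $\ell^{\rm it}$. Claim (1) follows, since $1/5-1/(5(T+1))\ge c_1/5$.

**Step 4: Near starts.** For a near start, the initial gap on $F_5$ is $\eta(16\mu_0+O(\rho))>\varepsilon$. At least one step is needed, which proves claim (2).

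For a very near start, $|h_i^\top\delta|<\rho$ for all $i$. The walk on $F_5$ then reaches $0$ in one step, where the gap is $\eta\,O(\rho)$. The first four guards have gap $\eta\,O(\rho)$ already at time zero. For small $\rho$, these gaps are at most $\varepsilon$, which proves claim (3). ∎

### A.3 Proof of the Reader Lemma

**Step 1: Memory words.** Let $q=2\beta+1\ge3$. A maximal subset of $\{0,\dots,q-1\}^{4n}$ that contains $0$ and has pairwise Hamming distances greater than $n$ has size at least

$$\frac{q^{4n}}{\binom{4n}{n}q^n}\ge\Big(\frac{q^3}{4e}\Big)^n\ge q^{n/2}.$$

Map each of its words $v$ to $\beta(\beta\mathbf 1+v)$. The resulting *memory words* include $\beta^2\mathbf 1$ and have entries in $[\beta^2,3\beta^2]\subset[0,B/2]$. Their pairwise squared distances are at least $\beta^2(n+1)$.

**Step 2: Probe vectors.** Index the data block by $\{\pm1\}^r$. Let $\mathcal I=\{I\subseteq\{1,\dots,r\}:|I|\ge r/2\}$, so that $|\mathcal I|\ge n/2$. For $I\in\mathcal I$, define the vector $\chi_I$ by

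$$\chi_I(v)=2^{|I|-r}\prod_{j\in I}v_j.$$

Let $L$ be the largest power of two with $L\le\beta\sqrt n/2$. Then $L\ge2$ and $\log L=\Theta(\log(sB))$.

Fix $I\in\mathcal I$ and $0\le l<L$, so that $l\le\beta2^{|I|-1}$. Distribute $l$ units among the $2^{|I|-1}$ sign patterns on $I$ with product $+1$, placing at most $\beta$ units on each. This defines a vector $f_{I,l}\in\{0,\dots,\beta\}^n$ whose entry at $v$ depends only on $(v_j)_{j\in I}$. It satisfies

$$f_{I,0}=0,\qquad f_{I,l}^\top\chi_I=l,\qquad f_{I,l}^\top\chi_{I'}=0\quad\text{if }I'\not\subseteq I.\tag{9}$$

The last identity follows by summing over a coordinate in $I'\setminus I$.

**Step 3: The automata.** Let $D$ be the largest odd integer with $D\le T/2$ and $2L^D\le q^{n/2}$. The value $D=1$ qualifies. Since $D+2\le3D$ does not qualify,

$$3D\log L\ge\min\big\{\tfrac T2\log L,\ \tfrac n2\log q-\log2\big\}.$$

As $\log q=\Omega(\log B)$, it follows that $V:=|\mathcal I|\,D\log_2L=\Omega(\mathfrak d)$. We index the pairs of readers by $i=(I,j)$, where $I\in\mathcal I$ and $1\le j\le D\log_2L$.

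Consider the complete $L$-ary tree of depth $D$ whose nodes are integer intervals. The root is $[0,L^D)$, and the node $[a,a+LK)$ has children $[a+lK,a+(l+1)K)$ for $0\le l<L$. The tree has fewer than $2L^D$ nodes. We can therefore give each node $\nu$ its own memory word $\mathbf m_\nu$, with $\beta^2\mathbf 1$ at the root. The state of a node with child index $l$ is

$$w_\nu=\begin{cases}(\mathbf m_\nu,\,0,\,f_{I,l})&\text{at even depth},\\(0,\,\mathbf m_\nu,\,f_{I,l})&\text{at odd depth}.\end{cases}$$

For the root we take $l=0$, so its state is $w^\circ$. This state has the least norm among all the $w_\nu$.

Let $\kappa>0$ be small relative to $\rho$, and put $\kappa_I=\kappa^{r+1-|I|}$. The automaton of $P_i^e$ has the states $w_\nu$ and $0$. Besides the loop at $0$, it has the following edges.

- The node $[a,a+LK)$ has an edge to its child $l$, with toll $\kappa_I\sum_{k=1}^l(a+kK-\frac12)$.
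- The leaf $\{a\}$ has a single edge, with toll zero. It leads to $0$ if the $j$-th binary digit of $a$ is $e$, and to the root otherwise.

For small $\kappa$, all tolls lie in $[-\rho,\rho]$.

To check the margin, take an edge $(w,w')$ with $w\ne0$ and a state $z\ne w$. Let $\mathbf m,\mathbf m',\mathbf m''\in\mathbb R^{8n}$ be the memory parts of $w,w',z$. Because $D$ is odd, $\mathbf m'$ is zero or lies in the other block from $\mathbf m$. Thus $\mathbf m'^\top\mathbf m=0$, and nonnegativity gives $\mathbf m'^\top\mathbf m''\ge0$. The memory blocks contribute to $\mathrm{mar}(w,w';z)$ the amount

$$\tfrac12\|\mathbf m''-\mathbf m\|^2+\mathbf m'^\top(\mathbf m''-\mathbf m)\ge\tfrac12\beta^2(n+1).$$

Here we used Step 1 if $\mathbf m''$ lies in the same block as $\mathbf m$, and $\|\mathbf m\|^2\ge4\beta^4n$ otherwise. The data block contributes at least $-\frac12\beta^2n$. For the loop, $\mathrm{mar}(0,0;z)=\|z\|^2/2$. So the automaton has margin $1/2$.

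**Step 4: The loss of a near start.** For small $\rho$, all of Lemma 5.4 applies to a near start, with $\omega=O(\rho)$ and $y_t=w_t+\delta$. The first $D$ steps are the same for $P_i^0$ and $P_i^1$, and they end at some leaf $\{a\}$. Define $\hat\sigma_i(\phi)$ to be the $j$-th binary digit of $a$. For starts that are not near, set $\hat\sigma(\phi)=0$.

If $e=\hat\sigma_i(\phi)$, the run reaches state $0$ at time $D+1\le T$, where the gap is $\eta\,O(\rho)$. Otherwise it returns exactly to $y_0$ and repeats forever. As long as state $0$ has not been visited, the gap is

$$\eta\big(\tfrac12\|w^\circ\|^2+O(\rho)\big)=\eta\big(16\mu_0+O(\rho)\big)>\varepsilon.$$

This proves claim (1), with the following values.

- For $\ell^{\rm gap}$: $\alpha=0$ and $\Delta=16\eta\mu_0/\Gamma\in[c_1,1]$.
- For $\ell^{\rm it}$: $\alpha=(D+1)/(T+1)$ and $\Delta=(T-D)/(T+1)\in[1/3,1]$.

**Step 5: Encoding a bit vector.** Given $\sigma\in\{0,1\}^V$, let $\xi_I\in\{0,\dots,L^D-1\}$ be the integer with binary digits $(\sigma_{(I,j)})_j$. Define $\phi_\sigma$ by

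$$\delta=\Big(0,\ 0,\ -\sum_{I\in\mathcal I}\kappa_I\,\xi_I\,\chi_I\Big).$$

This start is very near when $\kappa$ is small. If $I'\subsetneq I$, then $\kappa_{I'}\le\kappa\kappa_I$. By (9), at a node $[a,a+LK)$, the quantity $w'^\top\delta+\tau$ for child $l$ therefore equals

$$\kappa_I\Big(\sum_{k=1}^l\big(a+kK-\tfrac12-\xi_I\big)+O(\kappa)\Big),$$

where the implied constant does not depend on $\sigma$ or $\kappa$.

A summand is at most $-1/2$ if $a+kK\le\xi_I$, and at least $1/2$ otherwise. So if the node contains $\xi_I$ and $\kappa$ is small, the unique minimizing child is the one that contains $\xi_I$. By induction on depth, the run reaches the leaf $\{\xi_I\}$. Hence $\hat\sigma(\phi_\sigma)=\sigma$, which proves claim (2). ∎
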